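# Sauer's lemma for functions of bounded width: the exact bound and the optimal classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $[n]=\{1,\dots,n\}$. A function $h:[n]\to\{0,1\}$ has width at most $N$ if it is not constant on any $2N+3$ consecutive points. Ratsaby found the largest number $\beta_d^{(N)}(n)$ of such functions in a class whose *difference class* has VC-dimension $d$. We show that the same bound holds, and is attained, when $d$ is the VC-dimension of the class itself. This extends to every hereditary constraint on the differences. We then study the case of equality. Outside a trivial range of $n$, exactly two classes of functions of width at most $N$ attain the bound if $d\ge 4N+3$, and more than two do if $1\le d\le 4N+2$.

*Keywords:* Sauer's lemma; Binary functions; Run-length constraints; Forbidden labels

## 1. Introduction

Write $[a,b]$ for the set of integers from $a$ to $b$, and let $[n]=[1,n]$. For a class $\mathcal H$ of two-valued functions on $[n]$ and a set $T\subseteq[n]$, let $\mathcal H|_T$ be the set of restrictions of its members to $T$. The class *shatters* $T$ if $|\mathcal H|_T|=2^{|T|}$, and $VC(\mathcal H)$ is the largest size of a shattered set. The basic inequality for this dimension is due to [11,12,14].

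**Lemma 1** (Sauer's lemma). *If $VC(\mathcal H)\le d$ then $|\mathcal H|\le \mathbb S(n,d)=\sum_{k=0}^d\binom nk$.*

The bound is attained in very many ways. For fixed $d$, at least $n^{(1+o(1))\binom nd/(d+1)}$ classes give equality [1].

The *width* of $h:[n]\to\{0,1\}$ at $x$ is the largest $a$ such that $[x-a,x+a]\subseteq[n]$ and $h$ is constant on this interval. For $N\ge0$, let $\mathcal H_N$ consist of the members of $\mathcal H$ whose width is at most $N$ everywhere. Ratsaby [8] asked what becomes of Sauer's lemma when a class of VC-dimension $d$ is constrained by width. His answer uses a different parameter. Put $h(0)=0$ and
$$A_h=\{x\in[n]:h(x)=h(x-1)\}.$$
Let $\delta_h$ be the indicator function of $A_h$, and let $VC_\Delta(\mathcal H)=VC(\{\delta_h:h\in\mathcal H\})$. Theorem 1 of [8] states that
$$\max_{\mathcal H:\ VC_\Delta(\mathcal H)=d}|\mathcal H_N|=\beta_d^{(N)}(n).\tag{1}$$
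Here $\beta_d^{(N)}(n)$ is the number of sets $A\subseteq[n]$ with $|A|\le d$ such that $A\setminus\{1\}$ contains no $2N+2$ consecutive integers. An explicit formula for it is proved in [8, Lemma 3].

Equation (1) does not determine the maximum under the hypothesis $VC(\mathcal H)=d$, because passing to differences can increase the dimension. For example, if $n\ge3d$, a Hamming ball of radius $d$ has VC-dimension $d$, while its difference class shatters the $2d$ points $2,3,5,6,\dots,3d-1,3d$.

Counting shattered sets does not determine the maximum either. Every set of size $d=2N+2$ is shattered by the functions of width at most $N$, so for this $d$ the count gives only $\mathbb S(n,d)$. The correct value turns out to be $\mathbb S(n,d)-(n-d)$.

The closest other work is [9], which limits only the runs of 1's. That constraint is preserved when a 1 is changed to a 0, whereas the constraint defining $\mathcal H_N$ is not. Classes constrained by both VC-dimension and minimum distance are studied in [5].

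In this paper we find the maximum of $|\mathcal H_N|$ for the ordinary VC-dimension, and we decide exactly when the maximizer is unique up to complementation. Section 2 contains the statements and Section 3 the proofs.

## 2. Main results

An *ideal* is a nonempty family $\mathcal K$ of subsets of $[n]$ that is closed under taking subsets. Define
$$\mathcal H[\mathcal K]=\{h\in\mathcal H:A_h\in\mathcal K\},\qquad \mathcal K_{\le d}=\{A\in\mathcal K:|A|\le d\},\qquad \mathcal B_d=\{h:|A_h|\le d\}.$$
If $\mathcal K$ consists of the sets $A$ for which $A\setminus\{1\}$ contains no $2N+2$ consecutive integers, then $\mathcal H[\mathcal K]=\mathcal H_N$ and $|\mathcal K_{\le d}|=\beta_d^{(N)}(n)$.

**Theorem 1.** *Let $1\le d\le n$ and let $\mathcal K$ be an ideal. If $\min\{VC(\mathcal H),VC_\Delta(\mathcal H)\}\le d$ then*
$$|\mathcal H[\mathcal K]|\le|\mathcal K_{\le d}|.$$
*Equality holds for $\mathcal H=\mathcal B_d$, and $VC(\mathcal B_d)=VC_\Delta(\mathcal B_d)=d$. In particular, for every $N\ge 0$,*
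$$\max_{\mathcal H:\ VC(\mathcal H)=d}|\mathcal H_N|=\beta_d^{(N)}(n).\tag{2}$$

Theorem 1 contains (1). Its proof, in Section 3.1, is a short application of the polynomial method.

Most of our work concerns equality in (2). Call a class $\mathcal G$ *optimal* if all its members have width at most $N$, $VC(\mathcal G)\le d$ and $|\mathcal G|=\beta_d^{(N)}(n)$. Let
$$n_0=d+\left\lceil\frac d{2N+1}\right\rceil .$$
For $n<n_0$, the class of all functions of width at most $N$ has VC-dimension at most $d$ (see Section 3.2), so it is the only optimal class. The next result covers all other $n$.

**Theorem 2.** *Let $d\ge1$, $N\ge0$ and $n\ge n_0$. Then $(\mathcal B_d)_N$ and $\{1-h:h\in(\mathcal B_d)_N\}$ are distinct optimal classes. They are the only optimal classes if and only if*
$$d\ge4N+3.$$

The proof occupies Sections 3.2–3.5.

**Remark 1.** There is no such uniqueness in (1). Take any $A\in\mathcal K$ of size $d+1$ and any $y\in A$, and replace $A\setminus\{y\}$ by $A$ in $\mathcal K_{\le d}$. The new family still has VC-dimension at most $d$: it misses the trace $A\setminus\{y\}$ on $A$, and the full trace on every other set of size $d+1$.

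Theorem 1 also applies to the opposite constraint, in which runs must be long. A *run* of $h$ is a maximal interval of $[n]$ on which $h$ is constant. We take $\binom ab=0$ unless $0\le b\le a$.

**Proposition 1.** *Let $1\le d\le n$ and $M\ge1$. Let $\mathcal H^{M}$ consist of those $h\in\mathcal H$ whose runs, other than the first and the last, all have length at least $M$. Then*
$$\max_{\mathcal H:\ VC(\mathcal H)=d}|\mathcal H^M|=\gamma_d+2\sum_{k=0}^{d-1}\gamma_k,\qquad \gamma_k=\binom{n-1-(k-1)(M-1)}k .$$

This is deduced in Section 3.6.

## 3. Technical work

Replace $h$ by the function $g(x)=(-1)^{x+h(x)}$, with $g(0)=1$. This does not affect shattering, and $A_h$ becomes the set of sign changes
$$A(g)=\{x\in[n]:g(x)\ne g(x-1)\}.$$
A *pattern* on $T$ is an element of $\{\pm1\}^T$. It *alternates* on $C\subseteq T$ if it takes opposite values at every two successive elements of $C$. We abbreviate $T\cup\{w\}$ and $T\setminus\{w\}$ to $T+w$ and $T-w$.

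### 3.1. Lemmas for Theorem 1

For a set $X$ of patterns on $T$, let $P_d(X)$ be the space of real functions on $X$ given by polynomials of degree at most $d$ in the coordinates $\xi_t$, $t\in T$. Write $\xi_S=\prod_{t\in S}\xi_t$. The next lemma is known [3,4,13]; see also [7, Lemma 3.1].

**Lemma 2.** *If $X$ does not shatter $S$, then $\xi_S$ agrees on $X$ with a polynomial of degree less than $|S|$. If $VC(X)\le d$, then $P_d(X)=\mathbb R^X$.*

**Proof.** If the pattern $p$ is missing from $X|_S$, then $\prod_{t\in S}(\xi_t+p(t))$ vanishes on $X$. This gives the first assertion. The monomials $\xi_S$ span $\mathbb R^X$, so repeated reduction gives the second. $\square$

Since $g(0)=1$, the class $\mathcal B_d$ consists exactly of those $g$ for which there are no $s_0<\dots<s_d$ in $[n]$ with $g(s_j)=-(-1)^j$ for all $j$. Hence $VC(\mathcal B_d)\le d$. Such classes with few alternations are classical; see [5,6].

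**Lemma 3.** *If $\mathcal K$ is an ideal and $X=\{g:A(g)\in\mathcal K\}$, then $\dim P_d(X)=|\mathcal K_{\le d}|$.*

**Proof.** Put $\xi_0=1$ and
$$D_A=\prod_{x\in A}(\xi_x-\xi_{x-1}),\qquad A\subseteq[n].$$
Then $D_A(g)\neq0$ if and only if $A\subseteq A(g)$. The map $g\mapsto A(g)$ is a bijection onto the subsets of $[n]$, so by triangularity the $D_A$ are linearly independent on $\{\pm1\}^n$. Those with $|A|\le d$ have degree at most $d$, and there are $\mathbb S(n,d)$ of them. They therefore form a basis of $P_d(\{\pm1\}^n)$.

If $A\notin\mathcal K$ then $D_A$ vanishes on $X$, so $\dim P_d(X)\le|\mathcal K_{\le d}|$. The reverse inequality follows by applying Lemma 2 to $\mathcal B_d[\mathcal K]\subseteq X$. $\square$

For an interval $A$, the relation $D_A=0$ is analogous to the circuit relations of Varchenko and Gelfand [15].

**Proof of Theorem 1.** If $VC(\mathcal H)\le d$, then Lemmas 2 and 3 give
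$$|\mathcal H[\mathcal K]|=\dim P_d(\mathcal H[\mathcal K])\le\dim P_d(X)=|\mathcal K_{\le d}|.$$
If $VC_\Delta(\mathcal H)\le d$, apply Lemma 2 to the difference class. It shows that the functions $h\mapsto\prod_{x\in A}\delta_h(x)$ with $|A|\le d$ span $\mathbb R^{\mathcal H[\mathcal K]}$. Those with $A\notin\mathcal K$ are zero, and the bound follows again.

Clearly $|\mathcal B_d[\mathcal K]|=|\mathcal K_{\le d}|$ and $VC_\Delta(\mathcal B_d)=d$. Since $|\mathcal B_d|=\mathbb S(n,d)$, Lemma 1 shows that $VC(\mathcal B_d)$ is not less than $d$. $\square$

### 3.2. Sets shattered under the width constraint

From now on $L=2N+2$, so the threshold in Theorem 2 is $2L-1$. We use only that $L$ is an integer with $L\ge2$. A *window* is an interval of $L+1$ integers in $[n]$. The functions of width at most $N$ form the class
$$\mathcal R=\{g\in\{\pm1\}^n: g\text{ alternates on no window}\}.$$

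A *chain* is a set of the form
$$[x,x+kL]\setminus\{x+L,x+2L,\dots,x+(k-1)L\},\qquad k\ge1.$$
The chains with $k=1$ are the windows. An *obstruction* of $T$ is a chain $C$ with $T\cap[\min C,\max C]=C$. Thus an obstruction is an interval of the ordered set $T$.

Call $T$ *free* if it contains no chain. A set that contains the chain displayed above has an obstruction: cut the chain at the first of $x+L,\dots,x+kL$ that belongs to the set. We use three elementary properties.

* **(C1)** A chain begins and ends with a block of $L$ consecutive integers. If it is not a window, these blocks are disjoint and are its only sets of $L$ consecutive integers.
* **(C2)** By (C1), no chain properly contains another. So distinct obstructions of $T$ have distinct minima and distinct maxima, and the minima occur in the same order as the maxima.
* **(C3)** If one chain ends at $w$ and another begins at $w$, their union with $w$ removed is a chain. Conversely, adding to a chain one of its omitted points gives a union of two such chains.

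**Lemma 4.** *A pattern $p$ on $T$ belongs to $\mathcal R|_T$ if and only if it alternates on no obstruction of $T$. In particular, $\mathcal R$ shatters every free set, and no member of $\mathcal R$ alternates on a set that is not free.*

**Proof.** Suppose $g$ alternates on a chain from $x$ to $x+kL$. The chain has $kL-k+2$ points, so $g$ changes sign at all but at most $k-1$ of the $kL$ steps from $x$ to $x+kL$. Hence $g$ alternates on one of the $k$ windows $[x+jL,x+(j+1)L]$. This proves necessity.

For sufficiency it is enough to extend $p$ to $[\min T,\max T]$, since we can then continue by constants. Work from left to right. At $y\notin T$, let $t$ be the next point of $T$ and put $g(y)=p(t)$, unless this would complete an alternating window ending at $y$. In that exceptional case put $g(y)=g(y-1)$. No alternating window ends outside $T$, and
$$y\notin T,\quad g(y)\ne g(y-1)\quad\Longrightarrow\quad g\text{ is constant on }[y,t].\tag{3}$$

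Call $y$ a *link* if $y\notin T$, $y+1\in T$ and $g(y)\ne g(y+1)$. Suppose $g$ alternates on $[z-L,z]$. Then $z\in T$, and (3) gives $[z-L+1,z]\subseteq T$. So $z-L$ is in $T$ or is a link.

Every link $y$ is exceptional. Thus $g$ alternates on $[y-L,y-1]$, and $g(y-1)=g(y)\ne g(y+1)$. By (3), $[y-L+1,y-1]\subseteq T$, so $y-L$ is again in $T$ or is a link. Continuing, we reach a point $x=z-kL\in T$. Then $T\cap[x,z]$ is an obstruction on which $p$ alternates. $\square$

Define
$$Q(T)=\{w\in T:T-w\text{ is free}\}.$$
If $T$ is free then $Q(T)=T$.

**Lemma 5.** *Suppose $T$ is not free, and let $I$ be the intersection of its obstructions. Then $Q(T)=I$ if $|I|\ge2$, and $Q(T)=\emptyset$ otherwise. In particular, $Q(T)$ is an interval of $T$.*

**Proof.** Clearly $Q(T)\subseteq I$. If $I=\{w\}$, then one obstruction ends at $w$ and another begins there, so $T-w$ is not free by (C3).

Conversely, suppose $w\in I$ and $T-w$ has an obstruction $C$. Since $w\notin C$, the chain $C$ is not an obstruction of $T$, so $w$ is one of its omitted points. By (C3), two obstructions of $T$ meet only in $w$. Hence $I=\{w\}$. $\square$

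Write
$$d=m(L-1)+r,\qquad m\ge0,\quad 1\le r\le L-1,$$
so that $n_0=d+m+1=mL+r+1$. The set
$$S_0=[1,n_0]\setminus\{L+1,2L+1,\dots,mL+1\}$$
has $d+1$ points. It is free, because it contains at most one block of $L$ consecutive integers.

No interval of $n_0-1$ or fewer points contains a free set of size $d+1$. Indeed, a function with no alternating window has at most $(mL+r-1)-m=d-1$ sign changes within $mL+r$ points. This also proves the statement about $n<n_0$ in Section 2.

### 3.3. Forbidden labels of an optimal class

Fix $n\ge n_0$ and an optimal class $\mathcal G\subseteq\mathcal R$. We first use equality to turn a spanning set into a basis, as is done for uniform families in [16].

**Lemma 6.** *For every $T\subseteq[n]$ we have $|\mathcal G|_T|=\dim P_d(\mathcal R|_T)$. Consequently, the restriction of $\mathcal G$ to an interval is optimal on that interval, and for every free set $S$ of size $d+1$ exactly one pattern $\varphi_S$ is missing from $\mathcal G|_S$.*

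**Proof.** The restriction map $P_d(\mathcal R)\to\mathbb R^{\mathcal G}$ is onto by Lemma 2. By Lemma 3 the dimensions are equal, so the map is injective. Thus a polynomial of degree at most $d$ that vanishes on $\mathcal G$ vanishes on $\mathcal R$.

Applying this to polynomials in the coordinates of $T$ shows that $P_d(\mathcal R|_T)\to\mathbb R^{\mathcal G|_T}$ is injective. It is onto by Lemma 2. The consequences follow from Lemmas 3 and 4. $\square$

The patterns $\varphi_S$ correspond to the forbidden labels of a maximum class [2,6].

A *marked set* is a pair $(S,u)$ with $S$ free, $|S|=d+1$ and $u\in S$. For $S=\{s_0<\dots<s_d\}$ put
$$\sigma(S,s_j)=(-1)^j\varphi_S(s_j).$$
We shall show that $\sigma$ is constant when $d\ge2L-1$.

Call a set $T$ of size $d+2$ *regular* if $Q(T)\neq\emptyset$ and no member of $\mathcal G$ alternates on $T$. By Lemma 4, the second condition is automatic when $T$ is not free. For $w\in Q(T)$, let $E_w$ be the edge of the cube $\{\pm1\}^T$ joining the two extensions of $\varphi_{T-w}$.

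When $T$ is free, the next lemma reflects the known structure of the complement of a maximum class [10].

**Lemma 7.** *If $T$ is regular, the edges $E_w$, $w\in Q(T)$, form a path whose two ends alternate on $Q(T)$. If $T$ is not free, each end alternates on an obstruction of $T$.*

**Proof.** Let $Q=Q(T)$ and $q=|Q|$, and let $\pm\alpha$ be the two alternating patterns on $T$. The edges have distinct directions, so they form a forest $F$. No vertex of $F$ lies in $\mathcal G|_T$.

Suppose $T$ is free. Then $q=d+2$, and by Lemma 6 exactly $d+3$ patterns are missing from $\mathcal G|_T$. So $F$ is a tree containing all the missing patterns, including $\pm\alpha$. The path from $\alpha$ to $-\alpha$ uses every direction, so it is all of $F$.

Suppose $T$ is not free. The quotient of $\mathbb R^{\mathcal R|_T}$ by $P_d(\mathcal R|_T)$ is spanned by $\xi_T$ and the $\xi_{T-w}$. By Lemmas 2 and 4, $\xi_{T-w}=0$ in this quotient for $w\notin Q$. The two products $\prod_{t\in T}(\xi_t+\alpha(t))$ and $\prod_{t\in T}(\xi_t-\alpha(t))$ vanish on $\mathcal R|_T$. Their sum and difference give, in the quotient,
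$$\xi_T=0,\qquad\sum_{w\in Q}\alpha(w)\,\xi_{T-w}=0 .$$
The quotient therefore has dimension at most $q-1$. By Lemma 6, at most $q-1$ vertices of $F$ lie in $\mathcal R|_T$.

A forest with $q$ edges and $c$ components has $q+c$ vertices. Hence some component of $F$ has two vertices outside $\mathcal R|_T$. By Lemma 4 each of them alternates on an obstruction, and so on $Q$. They are distinct and agree outside $Q$, so they differ at every point of $Q$. The path between them is therefore all of $F$. $\square$

**Lemma 8.** *Let $T$ be regular and let $Q=Q(T)$.*

(a) *For distinct $u,w\in Q$ we have $\sigma(T-w,u)=\sigma(T-u,w)$. Call this value $\tau(u,w)$. If $a<b<c$ lie in $Q$, then $\tau(a,c)\in\{\tau(a,b),\tau(b,c)\}$.*

(b) *For $u\in T\setminus Q$, the value $\sigma(T-w,u)$ does not depend on $w\in Q$.*

(c) *If $w\in Q$ and each of $u,v\in T\setminus Q$ belongs to some obstruction of $T$, then $\sigma(T-w,u)=\sigma(T-w,v)$.*

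**Proof.** Let $T=\{t_0<\dots<t_{d+1}\}$, and for a pattern $f$ on $T$ put $\hat f(t_j)=(-1)^jf(t_j)$. Then $f$ alternates on an interval of $T$ exactly when $\hat f$ is constant there. For either end $f$ of $E_w$,
$$\sigma(T-w,u)=\begin{cases}\hat f(u),&u<w,\\-\hat f(u),&u>w.\end{cases}\tag{4}$$
Let $p,p'$ be the ends of the path in Lemma 7, with $\hat p=\theta$ and $\hat p'=-\theta$ on $Q$.

(a) Write $w\prec u$ if $E_w$ comes before $E_u$ on the way from $p$ to $p'$. Let $u<w$. By (4), both $\sigma(T-w,u)$ and $\sigma(T-u,w)$ equal $\theta$ if $w\prec u$, and both equal $-\theta$ otherwise. The second assertion follows from the transitivity of $\prec$.

(b) The coordinate $u$ is constant along the path, and $u$ lies on the same side of all points of $Q$. Apply (4).

(c) List the obstructions from left to right as $C_1,\dots,C_k$. The hypothesis implies $k\ge2$. We have $Q=C_1\cap C_k$, and every obstruction lies in $C_1\cup C_k$.

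By Lemma 7, $\hat p=\theta$ on some obstruction $C$, and $\hat p'=-\theta$ on some obstruction $C'$. Since $p=p'$ outside $Q$, we get $C\cap C'=Q$. By (C2), $\{C,C'\}=\{C_1,C_k\}$. So $\hat p$ has one constant value on $C_1\setminus Q$, which is left of $Q$, and the opposite value on $C_k\setminus Q$, which is right of $Q$. Apply (4). $\square$

The three-point condition in (a) is of the kind that defines the higher Bruhat orders [17]. Parts (b) and (c) come from the width constraint.

### 3.4. Lemmas for Theorem 2

A window is *dense* for a free set $S$ if it contains $L$ points of $S$, which is the most possible. A marked set $(S,u)$ is *dense* if $S$ has a dense window that does not contain $u$.

**Lemma 9.** *Let $(S,u)$ be a marked set with $u-1\in S$. If $S$ has a dense window $W$ containing neither $u-1$ nor $u$, then $\sigma(S,u-1)=\sigma(S,u)$.*

**Proof.** Reflecting $[n]$ preserves optimality and multiplies all values of $\sigma$ by $(-1)^d$. So we may assume that $W=[z-L,z]$ lies to the right of $u$. We use induction on $z$.

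Let $w$ be the point of $W\setminus S$, and put $T=S+w$ and $Q=Q(T)$. Then $W$ is an obstruction of $T$ and $w\in Q\subseteq W$. Thus $T$ is regular and $u-1,u\notin Q$.

Suppose $z\in Q$. The free set $S'=T-z$ contains $[z-L,z-1]$, so it omits $z-L-1$. Hence $[z-L-1,z-1]$ is a dense window for $S'$ to the right of $u$. By induction $\sigma(S',u-1)=\sigma(S',u)$, and Lemma 8(b) transfers this equality to $S$.

Suppose $z\notin Q$. By Lemma 5, some obstruction $C$ contains $w$ and ends before $z$. By (C2), $x=\min C<z-L$. There are three cases.

* If $x<u$, then $u-1,u\in C$, and Lemma 8(c) applies.
* If $x=u$, then $[u-1,u+L-1]$ is an obstruction of $T$ by (C1), and Lemma 8(c) applies again.
* If $x>u$, then $[x,x+L]$ is dense for $S$. This is clear if $C$ is a window. Otherwise $x+L\notin T$, and since $x+L<z$ and $W\subseteq T$, we get $x+L<z-L$. Thus $[x,x+L-1]$ avoids $w$ and lies in $S$. As $x+L<z$, the induction hypothesis applies. $\square$

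The next two lemmas assume that
$$\text{no member of }\mathcal G\text{ alternates on a set of }d+2\text{ points}.\tag{5}$$
Under (5), every set $T$ of size $d+2$ with $Q(T)\neq\emptyset$ is regular.

**Lemma 10.** *Assume (5). For every dense marked set $(S,u)$ there is a marked set $(S',1)$ with $\sigma(S',1)=\sigma(S,u)$.*

**Proof.** It suffices to show that when $u>1$ there is a dense marked set with a smaller mark and the same value of $\sigma$. Let $W$ be a dense window for $S$ that avoids $u$.

*Case 1: $u-1\in S$.* If $u-1\notin W$, take $(S,u-1)$ and use Lemma 9. Otherwise $W=[x,u-1]$ with $x=u-L-1$. Let $w$ be the point of $W\setminus S$, and put $T=S+w$. Both $W$ and $W'=[x+1,u]$ are obstructions of $T$, so $w\in Q(T)\subseteq W\cap W'$. Hence $x\in S$, and Lemma 8(c) gives $\sigma(S,u)=\sigma(S,x)$. The window $W'$ shows that $(S,x)$ is dense.

*Case 2: $w=u-1\notin S$.* Put $T=S+w$, so that $w\in Q(T)$.

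If $u\in Q(T)$, then $\sigma(S,u)=\sigma(T-u,w)$ by Lemma 8(a). The window $W$ cannot contain $w$, since it would then lie inside the free set $T-u$. So $(T-u,w)$ is dense.

If $u\notin Q(T)$, then $T$ is not free, and by Lemma 5 some obstruction $C$ ends at $w$. By (C1), $W'=[u-L,u]$ is also an obstruction. The point $x=\min C$ is smaller than $u-L$, so $x\notin Q(T)$. Lemma 8(c) gives $\sigma(S,u)=\sigma(S,x)$, and $W'$ shows that $(S,x)$ is dense. $\square$

**Lemma 11.** *Assume (5), and let $d\ge2L-1$. Then every value of $\sigma$ is taken at a dense marked set.*

**Proof.** For a set $V$ of size $d$ such that $V+y$ is free for some $y\notin V$, put $\sigma(V)=\sigma(V+y,y)$. By Lemma 8(a), this does not depend on $y$. In the notation of that lemma, $\tau(u,w)=\sigma(T-u-w)$.

Suppose the value $\eta$ is taken, but not at a dense marked set. For a set $V$ with $\sigma(V)=\eta$, let $a$ and $c$ be the least and greatest points of $[n]\setminus V$. They are distinct, since $n\ge n_0\ge d+3$. Choose $V$ so that $c-a$ is as small as possible.

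The set $V$ has no dense window. Such a window would avoid any $y$ for which $V+y$ is free, and then $(V+y,y)$ would be dense. It follows that $V+y$ is free for *every* $y\notin V$, because by (C1) a chain in $V+y$ would give a dense window for $V$.

If $V$ had no point between $a$ and $c$, then $V=[1,a-1]\cup[c+1,n]$. As $d\ge2L-1$, one of these intervals would have at least $L$ points, giving a dense window. So there is $b\in V$ with $a<b<c$.

Put $T=V+a+c$. Then $a,c\in Q(T)$, and $b\in Q(T)$ because $Q(T)$ is an interval of $T$. By Lemma 8(a),
$$\eta=\sigma(V)\in\{\sigma(V-b+c),\ \sigma(V-b+a)\}.$$
The complements of these two sets lie in $[a,c-1]$ and $[a+1,c]$ respectively. This contradicts the choice of $V$. $\square$

### 3.5. Proof of Theorem 2

For $\varepsilon=\pm1$, let
$$\mathcal B^\varepsilon=\{g\in\mathcal R:\text{ there are no }s_0<\dots<s_d\text{ in }[n]\text{ with }g(s_j)=\varepsilon(-1)^j\text{ for all }j\}.$$
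We write $\mathcal B^\pm$ for $\mathcal B^{\pm1}$. Then $\mathcal B^-=(\mathcal B_d)_N$ and $\mathcal B^+=-\mathcal B^-$ are the two classes in the theorem. They are optimal by Theorem 1. They are distinct because their unique missing patterns on $S_0$ are different.

**The case $d\ge2L-1$.** Here $m\ge2$. We prove by induction on $n\ge n_0$ that $\sigma$ is constant for every optimal class $\mathcal G$.

This suffices. If $\sigma\equiv\varepsilon$, then the pattern $s_j\mapsto\varepsilon(-1)^j$ is missing from $\mathcal G$ on every free set of size $d+1$. By Lemma 4 it is missing on the other sets of that size as well. So $\mathcal G\subseteq\mathcal B^\varepsilon$, and the two classes have the same size.

Put $\varepsilon=\sigma(S_0,1)$.

*Step 1. Condition (5) holds, and $\sigma(S,u)=\varepsilon$ whenever $S$ omits $1$ or omits $n$.*

If $n=n_0$, then every free set of size $d+1$ contains both $1$ and $n$. So there is no free set of size $d+2$, and both assertions follow.

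Let $n>n_0$. By Lemma 6 and induction, $\sigma$ equals $\varepsilon$ on the marked sets in $[1,n-1]$, and equals a constant $\varepsilon'$ on those in $[2,n]$. To compare the constants, let $C$ be the chain from $1$ to $mL+1$, and put
$$w=(m-1)L+r+1,\qquad v=mL+2,\qquad T=C\cup[mL+3,\,n_0+1],\qquad T'=T-w+v .$$
The point $w$ lies in the last block of $C$, and $|T|=|T'|=d+2$.

By (C1), the only obstruction of $T$ is $C$. The only window in $T'$ is $W=[w+1,n_0+1]$. Any other obstruction of $T'$ would begin at $1$ and end in $W$, so $w$ would be one of its omitted points. This is impossible, since $w\not\equiv1\pmod L$.

Thus $Q(T)=C$ and $Q(T')=W$ by Lemma 5. Neither set is free, so both are regular. Lemma 8(b) for $T'$ and Lemma 8(a) for $T$ give
$$\varepsilon=\sigma\bigl(T'-(n_0+1),1\bigr)=\sigma(T'-v,1)=\sigma(T-w,1)=\sigma(T-1,w)=\varepsilon' .$$

Now suppose $g\in\mathcal G$ alternates on a set of $d+2$ points. That set is free by Lemma 4. Deleting either its first or its last point leaves a set $S$ on which $g$ alternates starting with $\varepsilon$. This $S$ omits $1$ or $n$, so $g|_S=\varphi_S$, a contradiction. This proves (5).

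*Step 2. $\sigma(S,1)=\varepsilon$ for every marked set $(S,1)$.*

This holds for $S=S_0$. For $S\ne S_0$ we use downward induction on $w=\min(S_0\setminus S)$. Note that $w>1$.

The set $S$ contains no point $jL+1<w$ with $j\ge1$, since it would then contain the chain from $1$ to $jL+1$. So $S$ and $S_0$ agree below $w$. As they have the same size, $S$ has a least point $u>w$. Put $T=S+w$, so that $w\in Q(T)$.

If $1\in Q(T)$, then $\sigma(S,1)=\sigma(T-1,w)=\varepsilon$ by Lemma 8(a) and Step 1.

Otherwise $T$ is not free. Every obstruction contains $w$, and none ends at $w$ because $T\cap[1,w]\subseteq S_0$. So every obstruction contains $u$, and $u\in Q(T)$ by Lemma 5. Lemma 8(b) gives $\sigma(S,1)=\sigma(T-u,1)$. The set $T-u$ contains $S_0\cap[1,w]$, so this value is $\varepsilon$ by induction.

Step 1 allows us to apply Lemmas 10 and 11. Together with Step 2, they give $\sigma\equiv\varepsilon$.

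**The case $1\le d\le2L-2$.** We construct a third optimal class. Write $d=i+j$ with $0\le i,j\le L-1$, and put
$$J=[i+1,n-j],\qquad V=[n]\setminus J .$$
Then $|J|=n-d\ge m+1$. Let $g_1$ be the function with $g_1(1)=1$ that alternates on $[1,i+1]$ and on $[n-j,n]$ and is constant on $J$.

We have $g_1\in\mathcal R$. If $m=0$, it has only $d\le L-1$ sign changes within $[n]$. If $m\ge1$, then $|J|\ge2$, so its two groups of at most $L-1$ consecutive sign changes are separated.

The sets of size $d+1$ on which $g_1$ alternates are exactly the sets $V+y$ with $y\in J$. On each of them it starts with $+1$, so $g_1\notin\mathcal B^+$.

Obtain $g_0$ from $g_1$ by changing the sign on $J$. The sign changes of $g_0$ within $[n]$ form a proper subset of those of $g_1$, so $g_0\in\mathcal B^+\cap\mathcal B^-$. Moreover, $g_0$ is the only member of $\mathcal B^+$ that agrees with $g_1$ on $V$, because any such member must differ from $g_1$ at every $y\in J$. Let
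$$\mathcal G=(\mathcal B^+\setminus\{g_0\})\cup\{g_1\}.$$

On each set $V+y$ with $y\in J$, the class $\mathcal G$ misses the restriction of $g_0$. On every other set of size $d+1$, it misses the alternating pattern that starts with $+1$. Hence $VC(\mathcal G)\le d$, and $\mathcal G$ is optimal. It does not contain $g_0$, so it differs from both $\mathcal B^+$ and $\mathcal B^-$. $\square$

### 3.6. Proof of Proposition 1

Let $h'(x)=h(x)+x \bmod 2$. The bijection $h\mapsto h'$ preserves VC-dimension, and $A_{h'}=\{x\in[n]:h(x)\ne h(x-1)\}$. So $h$ satisfies the run condition exactly when $A_{h'}\in\mathcal K$, where $\mathcal K$ is the ideal of sets whose elements in $[2,n]$ are pairwise at distance at least $M$.

Deleting $M-1$ points from each gap shows that $[2,n]$ has $\gamma_k$ such subsets of size $k$. The point $1$ may be added to any of them. Hence $|\mathcal K_{\le d}|=\gamma_d+2\sum_{k<d}\gamma_k$, and Theorem 1 gives the result. $\square$
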